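\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bern}{\operatorname{Bernoulli}}
\newcommand{\ham}{\operatorname{ham}}

\title{A Short Proof of the Minimax Regret Rate for\\ Causal Logistic Bandits with Counterfactual Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
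\maketitle

\begin{abstract}
In a causal logistic bandit with counterfactual fairness, the learner has to judge from factual rewards alone whether an action is fair. Huh, Bae, and Lee showed that the minimax sum of regret and violation has leading order $[V_\star\min\{\log K,d\}]^{1/3}T^{2/3}$ up to logarithms, and that this rate is attainable without knowing the information scale $V_\star$. We give a short proof of both halves of their theorem. For the upper bound, we compare the maximum likelihood estimator with one Newton step from the true parameter. A single convexity inequality gives both the existence of the estimator and its directional accuracy. It replaces an imported logistic confidence theorem and a count of separating hyperplanes, and it applies to the original algorithms with the original constants. For the lower bound, one hypercube of environments replaces two constructions, a packing, and Fano's inequality, and covers all $d\ge2$ and $K\ge3$. Only general-purpose textbook inequalities are quoted without proof.
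\end{abstract}

\section{Introduction}

A counterfactual fairness constraint asks that the mean reward of an action change little under an intervention on a protected attribute. In the causal logistic bandit of \citet{chen2025}, the means before and after the intervention are logistic functions of known features and one unknown parameter. Rewards are drawn only from the first mean. To learn which actions are fair, the learner may therefore have to play actions that it already knows to be poor.

\citet{huh2026} determined the price of this exploration, and theirs is the only proof we know. Their upper bound rests on the fixed-design confidence theorem of \citet{jun2021}, whose proof solves an implicit inequality for the error of the maximum likelihood estimator (MLE). They prove separately that the MLE exists, by counting the faces of a hyperplane arrangement. Their lower bound uses one family of environments for $(d,K)=(2,3)$. A second family, built from a packing and analyzed with Fano's inequality, handles $d\ge46$ and $K\ge8$.

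\paragraph{Results.} We reprove their upper and lower bounds in full.
\begin{enumerate}
\item \emph{One family for the lower bound.} Theorem~\ref{thm:lower} holds for every $d\ge2$ and $K\ge3$, and contains both of the $T^{2/3}$ lower bounds just mentioned. The environments are the vertices of a cube, and we only compare neighboring vertices.
\item \emph{One inequality for the MLE.} Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} are the guarantees of \citet{huh2026} for their two explore--then--exploit (ETE) algorithms. Their statistical core is the deterministic Lemma~\ref{lem:newton}. It bounds the distance from the MLE to a Newton step in terms of that step alone. The step is linear in the rewards, so Bernstein's inequality controls it.
\end{enumerate}
The proof also permits an initial exploration length of order $\kappa(d+\log(T/\delta))/\sigma_0^2$, in place of the original $\kappa(d\log T+\log(1/\delta))/\sigma_0^2$. Table~\ref{tab:compare} lists the steps that change. The algorithms, and the short passage from confidence intervals to regret, are due to \citet{huh2026}; we include them with proofs. Appendix~\ref{app:related} gives further attribution.

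\begin{table}[ht]
\centering
\caption{The steps in which the two proofs differ.}
\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & \citet{huh2026} & This paper\\
\midrule
Existence of the MLE & Hyperplane arrangements & Lemma~\ref{lem:newton}\\
Estimated Fisher matrix & Theorem of \citet{jun2021} & Lemma~\ref{lem:newton}\\
Directional error & Theorem of \citet{jun2021} & Lemma~\ref{lem:newton} and Bernstein\\
Hard environments & Two families and a packing & One cube\\
Testing argument & Bretagnolle--Huber and Fano & Pinsker\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation}

We use the model of \citet{huh2026}. The logistic function $\mu(y)=1/(1+e^{-y})$ satisfies $|\ddot\mu|\le\dot\mu\le1/4$. Hence $\log\dot\mu$ is $1$-Lipschitz:
\begin{equation}
\dot\mu(y)\le e^{|y-y'|}\dot\mu(y')\qquad\text{for all }y,y'\in\R.
\label{eq:sc}
\end{equation}
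There are $K$ actions and $T\ge2$ rounds. A context $x$ and an action $a$ have known factual and counterfactual features $\phi(x,a),\phi^G(x,a)\in\R^d$. An unknown parameter $\theta^\star$ determines the mean reward and the \emph{effect},
\[
r(x,a)=\mu(\phi(x,a)^\top\theta^\star),\qquad
\Delta(x,a)=r(x,a)-\mu(\phi^G(x,a)^\top\theta^\star).
\]
In round $t$ the learner sees a fresh context $X_t\sim P_X$, picks $A_t\in[K]$, and receives $Y_t\sim\Bern(r(X_t,A_t))$. Given a tolerance $\tau\in[0,1]$, action $a$ is \emph{fair} at $x$ if $|\Delta(x,a)|\le\tau$.

\begin{assumption}\label{ass:bounded}
All features have Euclidean norm at most one, and $\theta^\star$ belongs to a compact convex set $\Theta$.
\end{assumption}

\begin{assumption}\label{ass:fair}
At $P_X$-almost every context, some action is fair.
\end{assumption}

The learner knows $\kappa=\sup 1/\dot\mu(z^\top\theta)$, where $\theta$ ranges over $\Theta$ and $z$ over all factual and counterfactual features. Let $a^\star(x)$ be a fair action of largest mean reward. Regret and violation are
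\[
R_T=\sum_{t=1}^T\bigl[r(X_t,a^\star(X_t))-r(X_t,A_t)\bigr],\qquad
V_T=\sum_{t=1}^T\bigl[|\Delta(X_t,A_t)|-\tau\bigr]_+,
\]
and $R_T+V_T$ is the \emph{joint loss}. A round adds at most one to each sum.

\section{Coverage and the Target Scale \texorpdfstring{$V_\star$}{V-star}}

Write $\phi=\phi(X,A)$, with $X\sim P_X$ and an independent uniform action $A$. Set
\[
\Sigma=\E[\phi\phi^\top],\qquad I_\star=\E[\dot\mu(\phi^\top\theta^\star)\phi\phi^\top].
\]

\begin{assumption}[Coverage]\label{ass:coverage}
The eigenvalue $\sigma_0^2=\lambda_{\min}(\Sigma)$ is positive and known.
\end{assumption}

It follows that $I_\star\succeq(\sigma_0^2/\kappa)I_d$. We write $\|z\|_H^2=z^\top Hz$. Let $q_r(x,a)$ and $q_G(x,a)$ be the values of $\dot\mu(z^\top\theta^\star)z$ at $z=\phi(x,a)$ and $z=\phi^G(x,a)$, and let $q_\Delta=q_r-q_G$.

\begin{definition}[Target scale; \citealp{huh2026}]
\[
V_\star=\operatorname*{ess\,sup}_{x\sim P_X}\ \max_{a\in[K]}\ \max\Bigl\{\|q_r(x,a)\|_{I_\star^{-1}}^2,\ \|q_\Delta(x,a)\|_{I_\star^{-1}}^2\Bigr\}.
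\]
\end{definition}

Both $q_r$ and $q_\Delta$ have Euclidean norm at most $1/2$, and $q_G=q_r-q_\Delta$. Therefore
\begin{equation}
V_\star\le\frac{\kappa}{4\sigma_0^2},\qquad
\|q_r\|_{I_\star^{-1}}+\|q_G\|_{I_\star^{-1}}\le3\sqrt{V_\star}\quad\text{almost surely}.
\label{eq:vstar}
\end{equation}

\section{Lower Bound}

A \emph{family} is a set of environments that differ only in $\theta^\star$. We index ours by the vertices $u$ of a cube of dimension $k\asymp\min\{\log K,d\}$, and write $\E_u$ and $V_{\star,u}$ for the expectation and the target scale in environment $u$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $K\ge3$, $B\ge1$, $\rho\in(0,1]$, and $D=(d-1)(1+\rho^2)/(\rho^2\dot\mu(B))$. If $T\ge2D\min\{\log K,d\}$, there is a finite family of $d$-dimensional, $K$-action environments, satisfying Assumptions~\ref{ass:bounded}--\ref{ass:coverage} and $D/32\le V_{\star,u}\le5D$, on which every policy has
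\[
\max_u\E_u[R_T+V_T]\ge\frac1{60}\bigl(D\min\{\log K,d\}\bigr)^{1/3}T^{2/3}.
\]
For $d=2$ and $K=3$, the family has two environments.
\end{theorem}

There are two kinds of action. A \emph{guess} names a vertex, reveals nothing, and incurs a violation of order $\alpha$ times its fraction of wrong coordinates. A \emph{probe} has constant regret and carries information of order $\alpha^2/(Dk)$ about each coordinate. A policy thus pays order $Dk/\alpha^2$ for probing or order $\alpha T$ for guessing badly, and we choose $\alpha$ to make these equal. No packing is needed, because the violation already measures Hamming distance. Appendix~\ref{app:lower} contains the proof.

\section{Algorithms and Upper Bounds}

\subsection{Confidence Intervals and Optimistic Screening}

Fix $\delta\in(0,1)$ and put $M=\min\{KT,5^d\}$. The algorithms may use any number $\ell$ and any integer $n_0$ such that
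\begin{equation}
\ell\ge\log\frac{9TM}{\delta},\qquad
n_0\ge\frac{\kappa}{\sigma_0^2}\max\{512\ell,\,200d\}.
\label{eq:params}
\end{equation}
The choices of \citet{huh2026} qualify. With $J=\lceil\log_2T\rceil$, they have $\ell=\log(32(J+1)(T+2)M/\delta)$ and $n_0\ge(\kappa/\sigma_0^2)\max\{533\ell,\,128d\log6\}$.

An \emph{exploration round} is designated as such before its context is seen, and plays a uniform action. Let $\phi_s$ and $y_s$ be the factual feature and the reward in the $s$-th exploration round. The first $n$ such rounds give
\[
\wh\theta_n=\operatorname*{arg\,min}_{\theta\in\R^d}\sum_{s=1}^n\Bigl[\log(1+e^{\phi_s^\top\theta})-y_s\phi_s^\top\theta\Bigr],\qquad
\wh H_n=\sum_{s=1}^n\dot\mu(\phi_s^\top\wh\theta_n)\phi_s\phi_s^\top.
\]
For a feature $z$, define
\[
b_n(z)=11\sqrt\ell\,\|z\|_{\wh H_n^{-1}},\qquad
C_n(z)=\Bigl[\mu\bigl(z^\top\wh\theta_n-b_n(z)\bigr),\ \mu\bigl(z^\top\wh\theta_n+b_n(z)\bigr)\Bigr].
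\]
The \emph{reward interval} of $(x,a)$ is $C_n(\phi(x,a))$. Its \emph{effect interval} is the set of differences $C_n(\phi(x,a))-C_n(\phi^G(x,a))$. Let $W_n(x)$ be the greatest length among these $2K$ intervals. We call them \emph{valid} if each contains the corresponding $r(x,a)$ or $\Delta(x,a)$.

The \emph{screening rule} discards the actions whose effect interval misses $[-\tau,\tau]$. Among the rest, it plays one whose reward interval has the largest upper endpoint. If no action remains, or if $\wh\theta_n$ or $\wh H_n^{-1}$ is undefined, the algorithms may act arbitrarily.

\begin{lemma}[Screening; \citealp{huh2026}]\label{lem:screen}
If some action is fair at $x$ and the intervals at $x$ are valid, then the screening rule incurs regret at most $W_n(x)$ and violation at most $W_n(x)$.
\end{lemma}

\begin{lemma}[Confidence intervals]\label{lem:conf}
Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:coverage} and condition~\eqref{eq:params} hold, and run either algorithm below. With probability at least $1-\delta$, every $\wh\theta_n$ and $\wh H_n^{-1}$ that it computes is well defined, and in every non-exploration round $t$ the intervals at $X_t$ are valid and satisfy
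\begin{equation}
W_n(X_t)\le1024\sqrt{V_\star\ell/n},
\label{eq:width}
\end{equation}
where $n\ge n_0$ is the current sample size.
\end{lemma}

\subsection{Fixed-Length Explore--Then--Exploit}

Fixed-length ETE spends the first $m$ rounds exploring and then applies the screening rule with $n=m$. Put $n_\star=(1024^2V_\star\ell T^2)^{1/3}$.

\begin{theorem}[Fixed-length ETE]\label{thm:fixed}
Under Assumptions~\ref{ass:bounded}--\ref{ass:coverage} and~\eqref{eq:params}, for each $m\in\{n_0,\dots,T\}$, with probability at least $1-\delta$,
\[
\max\{R_T,V_T\}\le m+1024\,T\sqrt{V_\star\ell/m}.
\]
For $m=\min\{T,n_0+\lceil n_\star\rceil\}$, with the same probability, $\max\{R_T,V_T\}\le n_0+2n_\star+1$.
\end{theorem}

\subsection{Adaptive Explore--Then--Exploit}

Adaptive ETE does not use $V_\star$. It sets $n=n_0$ and alternates between two steps, stopping as soon as $T$ rounds have been played.
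\begin{enumerate}
\item Explore until the sample has size $n$, and compute $\wh\theta_n$ and $\wh H_n$.
\item Apply the screening rule in each following round as long as $W_n(X_t)\le n/T$. When this test fails, play a uniform action and discard the observation. Then replace $n$ by $\min\{2n,T\}$ and return to step~1.
\end{enumerate}

\begin{theorem}[Adaptive ETE]\label{thm:adaptive}
Under Assumptions~\ref{ass:bounded}--\ref{ass:coverage} and~\eqref{eq:params}, with probability at least $1-\delta$,
\[
\max\{R_T,V_T\}\le\min\bigl\{T,\ 4\max\{n_0,n_\star\}+J\bigr\}.
\]
With the smallest parameters allowed by~\eqref{eq:params}, or with those of \citet{huh2026}, it follows that
\[
\max\{R_T,V_T\}=\widetilde O\Bigl([V_\star\min\{\log K,d\}]^{1/3}T^{2/3}+\kappa d/\sigma_0^2\Bigr),
\]
where $\widetilde O$ hides logarithms of $T$ and $1/\delta$.
\end{theorem}

The two lemmas and the two theorems of this section are proved in Appendix~\ref{app:upper}.

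\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:1021--1024, 1983.

\bibitem[Bach(2010)]{bach2010}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Chen et~al.(2025)]{chen2025}
J.~Chen, J.~Tian, and C.~J. Quinn. Causal logistic bandits with counterfactual fairness constraints. In \emph{ICML}, 2025.

\bibitem[Hao et~al.(2020)]{hao2020}
B.~Hao, T.~Lattimore, and M.~Wang. High-dimensional sparse linear bandits. In \emph{NeurIPS}, 2020.

\bibitem[Huh et~al.(2026)]{huh2026}
J.~Huh, S.~Bae, and D.~Lee. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.

\bibitem[Jun et~al.(2021)]{jun2021}
K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In \emph{ICML}, 2021.

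\bibitem[Kirschner et~al.(2020)]{kirschner2020}
J.~Kirschner, T.~Lattimore, and A.~Krause. Information directed sampling for linear partial monitoring. In \emph{COLT}, 2020.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
A.~K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li et~al.(2017)]{li2017}
L.~Li, Y.~Lu, and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. In \emph{ICML}, 2017.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

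\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Causal logistic bandits.} The minimax theorem belongs to \citet{huh2026}. Besides their algorithms and regret accounting, we keep several routine steps of their confidence analysis: the coupling with an iid sample, the matrix Chernoff bound, the choice between a union bound and a net, and the conversion of logit widths into reward widths. Our lower bound keeps their mechanism, in which uninformative actions have uncertain fairness and informative actions have low reward. We do not revisit their separate example of linear loss without coverage.

\paragraph{The logistic MLE.} Comparing the MLE with a Newton step $v$ from the true parameter is classical; \citet{bach2010} and \citet{kuchibhotla2018} give finite-sample forms. In the notation of Lemma~\ref{lem:newton}, Proposition~2 of \citet{bach2010} yields existence under the same condition $\|v\|_H\le\sqrt\lambda/2$, with remainder $4\|v\|_H^2/\sqrt\lambda$. When $\lambda\asymp d$, that remainder has order $\sqrt d$, which would lose the dependence on $\log K$. \citet{jun2021}, refining \citet{li2017}, saw that one should track the largest logit error over the design, $\max_s|\phi_s^\top(\wh\theta_n-\theta^\star)|$. Since it involves the MLE, they bound it through an implicit inequality. Lemma~\ref{lem:newton} combines the two ideas. It uses $\max_s|\phi_s^\top v|$, which can be bounded before anything is known about the MLE.

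\paragraph{Lower bounds.} Testing along the edges of a cube is the method of \citet{assouad1983}; see \citet[Chapter~24]{lattimore2020} for its use in linear bandits. Costly information also produces $T^{2/3}$ rates in partial monitoring \citep{kirschner2020} and sparse linear bandits \citep{hao2020}.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Construction of the Family}

Set
\[
k=\min\{d-1,\lfloor\log_2(2K/3)\rfloor\},\qquad
\alpha=(Dk/T)^{1/3},\qquad
\gamma=(D\dot\mu(B))^{-1/2}.
\]
The integer $j=\lfloor\log_2(2K/3)\rfloor\ge1$ satisfies $2^j\le K<3\cdot2^j\le e^{2j}$. Hence $k$ is within a factor of two of $\min\{\log K,d\}$, and so $\alpha\le1$.

The context is uniform on $\{\pm\gamma\}^{d-1}$; its squared norm is $\rho^2/(1+\rho^2)\le1$. The environments are indexed by the unit vectors $\cU=\{\pm k^{-1/2}\}^k\times\{0\}^{d-1-k}$, with
\[
\theta_u=(2B,\alpha u),\qquad\Theta=\operatorname{conv}\{\theta_u:u\in\cU\},\qquad\tau=0.
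\]
There is one guess for each $w\in\cU$. The other $K-2^k$ actions are identical probes, and they form a fraction $p\ge1/3$ of all actions. The features at context $x$ are
\[
\begin{array}{c|c|c|c}
\text{action}&\phi&\phi^G&(\phi^G)^\top\theta_u\\ \hline
\text{guess }w&0&\tfrac12\bigl(\alpha/(2B),\,-w\bigr)&\alpha\ham(u,w)\\[1mm]
\text{probe}&\tfrac12(-1,x)&\tfrac12(-1,x)&-B+\tfrac12\alpha\,x^\top u
\end{array}
\]
where $\ham(u,w)=(1-u^\top w)/2$ is the fraction of the first $k$ coordinates in which $u$ and $w$ differ.

All features have norm at most one, probes are fair, and $\Sigma=\frac p4\operatorname{diag}(1,\gamma^2,\dots,\gamma^2)$. Thus Assumptions~\ref{ass:bounded}--\ref{ass:coverage} hold with $\sigma_0^2=p\gamma^2/4$. On $\Theta$, the logits of a probe lie within $1/2$ of $-B$, and those of a guess lie in $[0,1]$. Since $\dot\mu$ is even and decreasing on $[0,\infty)$, \eqref{eq:sc} gives $\kappa\le\sqrt e/\dot\mu(B)$. By~\eqref{eq:vstar},
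\[
V_{\star,u}\le\frac{\kappa}{4\sigma_0^2}\le3\sqrt e\,D\le5D.
\]
For the reverse bound, let $g=(0,u)$. In environment $u$, the guess $u$ has $q_\Delta=-\phi^G/4$, so $q_\Delta^\top g=1/8$. Only probes contribute to $I_\star$, so $g^\top I_\star g\le\sqrt e\,\dot\mu(B)\gamma^2/4\le1/(2D)$. By Cauchy--Schwarz,
\[
V_{\star,u}\ge\frac{(q_\Delta^\top g)^2}{g^\top I_\star g}\ge\frac D{32}.
\]

\subsection{Main Proof of Theorem~\ref{thm:lower}}

By concavity, $\mu(y)-1/2\ge y/5$ on $[0,1]$. In environment $u$, the guess $u$ is fair and has the largest mean reward, $1/2$. A guess $w$ therefore has no regret and has violation at least $\alpha\ham(u,w)/5$. A probe has no violation and has regret at least $1/2-\mu(-1/2)\ge1/10$.

Fix a policy, and let $N$ count its probes. For $i\le k$, let $F^u_{t,i}$ be the event that $A_t$ is a probe or a guess $w$ with $w_i\ne u_i$. The costs above imply that, in environment $u$,
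\begin{equation}
R_T+V_T\ge\frac N{10}
\qquad\text{and}\qquad
R_T+V_T\ge\frac{\alpha}{10k}\sum_{t=1}^T\sum_{i=1}^k\mathbf 1\{F^u_{t,i}\}.
\label{eq:costs}
\end{equation}

Suppose that $\E_u[R_T+V_T]<\alpha T/40$ for every $u$. Then $\E_uN\le\alpha T/4$. Let $u'$ be $u$ with the sign of coordinate $i$ flipped. Guesses have the same reward law under $u$ and $u'$. The logit of a probe changes by exactly $\alpha\gamma/\sqrt k$, whatever the context. By Lemma~\ref{lem:kl} and~\eqref{eq:sc}, the laws of the whole interaction satisfy
\[
\KL(\Pp_u\|\Pp_{u'})
\le\frac{\sqrt e\,\dot\mu(B)}2\cdot\frac{\alpha^2\gamma^2}{k}\,\E_uN
\le\frac{\alpha^2}{Dk}\cdot\frac{\alpha T}4=\frac14.
\]
One of $F^u_{t,i}$ and $F^{u'}_{t,i}$ always occurs, so Pinsker's inequality gives
\[
\Pp_u(F^u_{t,i})+\Pp_{u'}(F^{u'}_{t,i})\ge1-\sqrt{1/8}\ge\tfrac12.
\]
For each $t$ and $i$, the average of $\Pp_u(F^u_{t,i})$ over $u\in\cU$ is thus at least $1/4$. By~\eqref{eq:costs}, the average of $\E_u[R_T+V_T]$ is at least $\alpha T/40$, a contradiction. Hence
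\[
\max_u\E_u[R_T+V_T]\ge\frac{\alpha T}{40}=\frac{(Dk)^{1/3}T^{2/3}}{40},
\]
and the theorem follows from $k\ge\frac12\min\{\log K,d\}$. When $d=2$ we have $k=1$ and $|\cU|=2$.\qed

\begin{remark}
The choice $\tau=0$ is only a convenience. Raising $\tau$ leaves $R_T$ unchanged and lowers $V_T$ by at most $\tau T$. So every $\tau\le\alpha/80$ gives the same bound with half the constant.
\end{remark}

\section{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}}
\label{app:upper}

We first reduce both theorems to Lemma~\ref{lem:conf}, as \citet{huh2026} do.

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
By validity, $a^\star(x)$ is not discarded. The reward interval of the chosen action $A$ therefore contains $r(x,A)$ and has upper endpoint at least $r(x,a^\star(x))$. This bounds the regret. The violation is the distance from $\Delta(x,A)$ to $[-\tau,\tau]$, and the effect interval of $A$ contains the former and meets the latter.
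\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Charge one for each exploration round, and apply Lemmas~\ref{lem:screen} and~\ref{lem:conf} to the others. The resulting bound equals $m+\sqrt{n_\star^3/m}$, which is at most $n_0+2n_\star+1$ for $m=n_0+\lceil n_\star\rceil$. If this value of $m$ exceeds $T$, use $\max\{R_T,V_T\}\le T$ instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The bound $T$ is trivial, so assume $n_0<T$ and work on the event of Lemma~\ref{lem:conf}. If $n\ge n_\star$, then~\eqref{eq:width} gives $W_n(X_t)\le n/T$ and the test passes. Hence $n$ never exceeds $\bar n=2\max\{n_0,n_\star\}$. There are at most $\bar n$ exploration rounds and at most $J$ failed tests. By Lemma~\ref{lem:screen}, every other round adds at most $\bar n/T$ to each of $R_T$ and $V_T$. The total is at most $2\bar n+J$.

Both parameter choices have $\ell=O(\min\{\log K,d\}+\log(T/\delta))$ and $J\le n_0=\widetilde O(\kappa d/\sigma_0^2)$. This gives the stated rate when $K\ge2$. When $K=1$, Assumption~\ref{ass:fair} forces $R_T=V_T=0$.
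\end{proof}

\subsection{One Newton Step}

Fix a sample $(\phi_s,y_s)_{s\le n}$ with $\|\phi_s\|_2\le1$. Write $\eta_s=\phi_s^\top\theta^\star$ and
\[
H=\sum_{s=1}^n\dot\mu(\eta_s)\phi_s\phi_s^\top,\qquad
v=H^{-1}\sum_{s=1}^n\bigl(y_s-\mu(\eta_s)\bigr)\phi_s,\qquad
\varepsilon=\max_{s\le n}|\phi_s^\top v|.
\]
Thus $v$ is the Newton step for the log-likelihood at $\theta^\star$. Both lemmas of this subsection assume $H\succeq\lambda I_d$ for some $\lambda>0$.

\begin{lemma}\label{lem:newton}
If $\|v\|_H\le\sqrt\lambda/2$ and $\varepsilon\le1/3$, then $\wh\theta_n$ exists and is unique, $e^{-1}H\preceq\wh H_n\preceq eH$, and
\[
\|\wh\theta_n-\theta^\star-v\|_H\le2\varepsilon\|v\|_H.
\]
\end{lemma}

\begin{proof}
Let $L(h)$ be the negative log-likelihood at $\theta^\star+h$. It is strictly convex, because the $\phi_s$ span $\R^d$. By the definition of $v$,
\[
\nabla L(v)=\sum_s\bigl[\mu(\eta_s+\phi_s^\top v)-\mu(\eta_s)-\dot\mu(\eta_s)\phi_s^\top v\bigr]\phi_s.
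\]
By Taylor's theorem, $|\ddot\mu|\le\dot\mu$, and~\eqref{eq:sc}, the bracket has absolute value at most $\frac12e^{1/3}\varepsilon\,\dot\mu(\eta_s)|\phi_s^\top v|$.

The closed Euclidean unit ball contains $v$, and on this ball~\eqref{eq:sc} gives $e^{-1}H\preceq\nabla^2L\preceq eH$. Let $h$ minimize $L$ over the ball, so that $(v-h)^\top\nabla L(h)\ge0$. Then
\begin{align*}
e^{-1}\|v-h\|_H^2
&\le(v-h)^\top\bigl(\nabla L(v)-\nabla L(h)\bigr)\le(v-h)^\top\nabla L(v)\\
&\le\tfrac12e^{1/3}\varepsilon\sum_s\dot\mu(\eta_s)\,|\phi_s^\top v|\,|\phi_s^\top(v-h)|
\le\tfrac12e^{1/3}\varepsilon\,\|v\|_H\|v-h\|_H,
\end{align*}
where the last step is Cauchy--Schwarz. As $e^{4/3}<4$, we obtain $\|v-h\|_H\le2\varepsilon\|v\|_H$. In particular, $\|h\|_2\le(1+2\varepsilon)\|v\|_H/\sqrt\lambda\le5/6$. So $h$ is interior to the ball, and hence is the unique global minimizer of $L$. Thus $\wh\theta_n=\theta^\star+h$ and $\wh H_n=\nabla^2L(h)$.
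\end{proof}

\begin{lemma}\label{lem:linear}
Let the $\phi_s$ be fixed and the $y_s\sim\Bern(\mu(\eta_s))$ be independent. For a fixed set $\cZ\subseteq\R^d$ and $0<\beta\le\lambda/16$, with probability at least $1-2\min\{|\cZ|,5^d\}e^{-\beta}$,
\[
|z^\top v|\le3\sqrt\beta\,\|z\|_{H^{-1}}\qquad\text{for all }z\in\cZ.
\]
\end{lemma}

\begin{proof}
If $\|z\|_{H^{-1}}=1$, then $z^\top v$ has variance one and is a sum of independent centered terms, bounded by $|z^\top H^{-1}\phi_s|\le\lambda^{-1/2}$. Bernstein's inequality (Lemma~\ref{lem:tools}) gives
\[
\Pp\Bigl(|z^\top v|>\tfrac32\sqrt\beta\Bigr)\le2\exp\Bigl(-\frac{9\beta/4}{2+\sqrt{\beta/\lambda}}\Bigr)\le2e^{-\beta}.
\]
If $|\cZ|\le5^d$, take a union bound over $\cZ$. Otherwise take it over the net of Lemma~\ref{lem:tools} for the norm $\|\cdot\|_{H^{-1}}$, which doubles the constant $3/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

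Before the run, draw $T$ iid exploration observations (context, uniform action, reward). Independently draw iid contexts $X_1',\dots,X_T'$. Give the $s$-th observation to the $s$-th exploration round, and give the context $X_t'$ to round $t$ if it is not an exploration round. Since the type of a round is decided before its context is seen, this does not change the law of the run. It now suffices to fix $n\in\{n_0,\dots,T\}$ and prove the conclusions for the first $n$ observations, at all of $X_1',\dots,X_T'$, with failure probability at most $\delta/T$.

\paragraph{The good event.} Put $\lambda=n\sigma_0^2/(2\kappa)$. By~\eqref{eq:params}, $\ell\le\lambda/256$ and $d\le\lambda/100$, so $\ell+2d\le\lambda/36$. The iid matrices $\dot\mu(\eta_s)I_\star^{-1/2}\phi_s\phi_s^\top I_\star^{-1/2}$ have mean $I_d$ and norm at most $\kappa/(4\sigma_0^2)$. By the matrix Chernoff bound (Lemma~\ref{lem:tools}), except with probability $de^{-\lambda}\le e^{-\ell}$,
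\begin{equation}
H\succeq\tfrac n2I_\star\succeq\lambda I_d.
\label{eq:fisher}
\end{equation}
Condition on the $X_t'$ and on features $\phi_1,\dots,\phi_n$ satisfying~\eqref{eq:fisher}. Let $\cZ$ consist of these $n$ features and all $\phi(X_t',a)$ and $\phi^G(X_t',a)$, so that $|\cZ|\le3KT$. Apply Lemma~\ref{lem:linear} to $\R^d$ with $\beta=\ell+2d$, and to $\cZ$ with $\beta=\ell$. Except with probability $(2+6M)e^{-\ell}$,
\[
\|v\|_H\le3\sqrt{\ell+2d}\le\sqrt\lambda/2
\qquad\text{and}\qquad
|z^\top v|\le3\sqrt\ell\,\|z\|_{H^{-1}}\quad(z\in\cZ).
\]
The total failure probability is at most $9Me^{-\ell}\le\delta/T$.

\paragraph{Validity.} Each $\phi_s$ lies in $\cZ$, so $\varepsilon\le3\sqrt{\ell/\lambda}<1/3$. Lemma~\ref{lem:newton} applies, and $\lambda$ cancels from its remainder:
\[
\|\wh\theta_n-\theta^\star-v\|_H\le2\cdot3\sqrt{\ell/\lambda}\cdot\sqrt\lambda/2=3\sqrt\ell.
\]
Add this remainder to $v$ using Cauchy--Schwarz, and recall that $e^{-1}H\preceq\wh H_n\preceq eH$. Since $6<11/\sqrt e$ and $11\sqrt e<19$, every $z\in\cZ$ satisfies
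\begin{equation}
|z^\top(\wh\theta_n-\theta^\star)|\le6\sqrt\ell\,\|z\|_{H^{-1}}\le b_n(z)\le19\sqrt\ell\,\|z\|_{H^{-1}}.
\label{eq:sandwich}
\end{equation}
Hence $\mu(z^\top\theta^\star)\in C_n(z)$, and all reward and effect intervals are valid.

\paragraph{Width.} By~\eqref{eq:sandwich}, every point of $[z^\top\wh\theta_n-b_n(z),\,z^\top\wh\theta_n+b_n(z)]$ is within $25\sqrt{\ell/\lambda}\le25/16<\log5$ of $z^\top\theta^\star$. On this interval, \eqref{eq:sc} gives $\dot\mu\le5\dot\mu(z^\top\theta^\star)$. By~\eqref{eq:fisher} and~\eqref{eq:sandwich}, the length of $C_n(z)$ is therefore at most
\[
10\,\dot\mu(z^\top\theta^\star)\,b_n(z)\le190\sqrt{2\ell/n}\,\bigl\|\dot\mu(z^\top\theta^\star)z\bigr\|_{I_\star^{-1}}.
\]
The length of an effect interval is the sum of the factual and counterfactual lengths. By~\eqref{eq:vstar}, almost surely,
\[
W_n(X_t')\le570\sqrt{2V_\star\ell/n}\le1024\sqrt{V_\star\ell/n},
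\]
which is~\eqref{eq:width}.\qed

\section{Technical Lemmas}

The first lemma collects the results that we quote. See \citet{vershynin2018} for items~1 and~2, \citet[Theorem~1.1]{tropp2012} for item~3, and \citet[Chapter~14]{lattimore2020} for item~4.

\begin{lemma}\label{lem:tools}
\leavevmode
\begin{enumerate}
\item \emph{(Bernstein.)} Let $S$ have variance one and be a sum of independent centered variables, each at most $c$ in absolute value. Then $\Pp(|S|>y)\le2\exp(-y^2/(2+2cy/3))$ for $y>0$.
\item \emph{(Nets.)} The unit sphere of any inner-product norm on $\R^d$ contains a set $\mathcal N$ of at most $5^d$ points such that $\sup_{\|z\|=1}|z^\top v|\le2\max_{z\in\mathcal N}|z^\top v|$ for all $v$.
\item \emph{(Matrix Chernoff.)} If $Z_1,\dots,Z_n$ are independent with $0\preceq Z_s\preceq cI_d$ and $\E Z_s=I_d$, then $\sum_sZ_s\succeq\frac n2I_d$ with probability at least $1-de^{-n/(8c)}$.
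\item \emph{(Pinsker.)} For probability measures $P,Q$ and any event $F$, $|P(F)-Q(F)|\le\sqrt{\KL(P\|Q)/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:kl}
Run the same policy in two environments of a family, and let $P,Q$ be the laws of the interaction. Suppose that the two factual logits agree for actions outside a set $\mathcal E$. Suppose that for actions in $\mathcal E$ they differ by at most $\zeta$, with $\dot\mu\le c$ between them. If $N$ counts the plays of $\mathcal E$, then $\KL(P\|Q)\le\frac12c\zeta^2\,\E_PN$.
\end{lemma}

\begin{proof}
Given the past, contexts and actions have the same conditional laws under $P$ and $Q$. By the chain rule, $\KL(P\|Q)$ is the $P$-expectation of the sum of the conditional reward divergences. For logits $y$ and $y'$, such a divergence equals $\psi(y')-\psi(y)-\psi'(y)(y'-y)$, where $\psi(y)=\log(1+e^y)$. Since $\psi''=\dot\mu$, it is at most $\frac12c\zeta^2$ for actions in $\mathcal E$, and it vanishes for the others.
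\end{proof}

\end{document}
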